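# Monotonicity of the p-norm Path in Multiple Kernel Learning by Comparing Two Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

We aim to give an elementary proof of the monotonicity theorem of Jawanpuria, Varma and Nath for $l_p$ regularized kernel target alignment. The theorem says that, as $p$ is lowered from $p'$ to one, an optimal kernel weight that starts below $e^{-1}$ keeps falling, and one that starts above $e^{-1/p'}$ keeps rising.

The original proof establishes that the solution path is smooth and then examines its derivative. We compare two exponents $p<q$ directly. Convexity forces the optimal weight to move downhill on the graph of $t^p-t^q$, and both thresholds come from the position of the peak of this graph. The argument covers any separable convex loss, and treats zero weights and the endpoint $p=1$ without separate cases.

## 1. Introduction

Multiple Kernel Learning (MKL) can select features non-linearly by giving each feature its own kernel and discarding the kernels that receive little weight. Jawanpuria et al. (2014) generate a whole sequence of feature sets by lowering the exponent of an $l_p$ regularizer in a Kernel Target Alignment (KTA) problem. Their algorithm drops a kernel permanently once its weight is small. This is justified by their main result, Theorem 2 of that paper, which we call the monotonicity theorem.

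Their proof rests on their Theorem 1. It analyzes the optimality conditions separately for zero and positive weights, differentiates them implicitly in $p$, and obtains a differential equation for the path. Monotonicity is then read off from the sign of the derivative. This route needs the Bregman generator in the objective to be twice differentiable.

Our starting point is that the objectives at two exponents differ by an explicit function that does not involve the data. It suffices to follow this function from one minimizer to the other.

This note contributes: (a) a short, self-contained proof of both parts of the monotonicity theorem, which uses neither continuity nor differentiability of the path; (b) the same conclusion for every separable convex loss, including the square loss case that Jawanpuria et al. prove separately; and (c) a check that the thresholds are sharp.

## 2. Related Work

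KTA is due to Cristianini et al. (2001), and $l_p$-MKL is developed in Kloft et al. (2011). The formulation, the theorem and the two thresholds studied here are from Jawanpuria et al. (2014). Theirs is the only earlier proof of the full theorem that we know of.

Dependence on the exponent has also been studied for scalar least squares. Combettes et al. (2015, Proposition B.1) compare proximity operators of power functions. Closest in technique is Griffin (2022, proof of Theorem 2.5), who compares the solutions for two rescaled power penalties through the monotonicity of $x^q/q-x^{q'}/q'$, in cases determined by the size of the observation. We also use the difference of two penalties. We need neither a quadratic loss nor an advance bound on the second solution.

Ordering optimizers without the implicit function theorem is the subject of monotone comparative statics, from which we borrow three ideas. Subtracting the two objectives is the method of Topkis (1978), generalized by Milgrom & Shannon (1994). Restricting attention to an interval on which one objective is monotone is in the spirit of the interval dominance order of Quah & Strulovici (2009). Obtaining strictness from first-order conditions follows Edlin & Shannon (1998). Our contribution is to apply these ideas to the $p$-norm path, where the difference of objectives has a peak and the weights move in both directions. No result from these papers is assumed below.

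## 3. The Generalized $l_p$-KTA Problem

Given centered Gram matrices $K_1,\dots,K_r$ and labels $\mathbf y$, write $a_i=\mathbf y^\top K_i\mathbf y$. A strictly convex, differentiable $F$ and reference weights $\eta_i^0$ define the Bregman divergences
$$B_i(t)=F(t)-F(\eta_i^0)-(t-\eta_i^0)F'(\eta_i^0).$$
For $p\ge1$ and $\lambda_1,\lambda_2\ge0$, the problem of Jawanpuria et al. is
$$\min_{\eta\ge0}\ \sum_{i=1}^r\big(\lambda_1B_i(\eta_i)+\lambda_2\eta_i^p-a_i\eta_i\big).\tag{1}$$
We take $\lambda_2>0$, since otherwise (1) does not depend on $p$.

The problem separates over the kernels. Fix $i$ and abbreviate the optimal weight $\eta_i^*(p)$ to $w(p)$. It minimizes
$$g_p(t)=h(t)+\lambda_2t^p,\qquad t\in I,\tag{2}$$
where $h(t)=\lambda_1B_i(t)-a_it$ is convex and $I\subseteq[0,\infty)$ is the interval of feasible weights.

For $p>1$ the function $g_p$ is strictly convex, so it has at most one minimizer. One exists in the usual setting, where $F$ is continuous on $I=[0,\infty)$, because $g_p(t)\ge\lambda_2t^p-a_it\to\infty$ as $t\to\infty$. In general, statements about $w$ refer to exponents at which the minimum is attained, and $w(1)$ may be any minimizer of $g_1$.

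## 4. Monotonic Kernel Weights & Feature Sets

For a tolerance $\epsilon>0$, let $\mathcal K(p)=\{i:\eta_i^*(p)>\epsilon\}$ index the selected features. The monotonicity conjecture posed and proved by Jawanpuria et al. asks that these sets be nested:
$$\mathcal K(p)\subseteq\mathcal K(p')\qquad\text{whenever }p<p'.\tag{3}$$
The following statement contains their Theorem 2.

**Theorem 1.** *Let $h$ be any convex function on an interval $I\subseteq[0,\infty)$, let $\lambda_2>0$, and let $w(p)$ minimize (2). For all $1\le p<q\le p'$:*

1. *if $w(p')\le e^{-1}$, then $w(p)\le w(q)$;*
2. *if $w(p')\ge e^{-1/p'}$, then $w(p)\ge w(q)$.*

*Each conclusion is strict if $w(q)$ is an interior point of $I$ at which $h$ is differentiable.*

**Proof.** The function $\varphi(t)=t^p-t^q$ has derivative $t^{p-1}(p-qt^{q-p})$. It therefore rises on $[0,\tau]$ and falls on $[\tau,\infty)$, where $\tau^{q-p}=p/q$. Since $-\ln\tau=\frac{\ln q-\ln p}{q-p}$ is the average of $1/s$ over $[p,q]$,
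$$e^{-1}<\tau<e^{-1/q}.\tag{4}$$

Let $t$ travel from $w(q)$ to $w(p)$, if these differ. It approaches a minimizer of the convex function $g_p$, so $g_p$ never rises. It leaves the minimizer of the strictly convex function $g_q$, so $g_q$ strictly rises. Hence $\lambda_2\varphi=g_p-g_q$ strictly falls all the way, and $t$ cannot set off towards the peak $\tau$. By (4),
$$
\begin{aligned}
w(q)\le e^{-1}\ &\Longrightarrow\ w(p)\le w(q)\le e^{-1},\\
w(q)\ge e^{-1/q}\ &\Longrightarrow\ w(p)\ge w(q)\ge e^{-1/p}.
\end{aligned}\tag{5}
$$
This holds for every pair of exponents. If $q<p'$, apply it first to the pair $(q,p')$ to carry the hypothesis from $p'$ to $q$. Applying it to $(p,q)$ then gives parts 1 and 2.

For strictness, suppose that $w(p)=w(q)$ is an interior point at which $h$ is differentiable. Both $g_p'$ and $g_q'$ vanish there, hence so does $\varphi'$, and $w(q)=\tau$. By (4), this contradicts either hypothesis in (5). $\square$

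Property (3) follows for every $\epsilon\le e^{-1}$: if $w(p')\le\epsilon$, then part 1 gives $w(p)\le w(p')\le\epsilon$.

The thresholds are sharp. Given $z>0$ and $p'>1$, take $F(t)=t^2$, $\eta_i^0=0$ and $a_i=2\lambda_1z+\lambda_2p'z^{p'-1}$, so that $w(p')=z$.

- If $z>e^{-1}$, choose $p'$ so close to one that $z\ge e^{-1/p'}$. By part 2, the weight strictly rises as $p$ is lowered. Thus $e^{-1}$ cannot be replaced by a larger constant, and taking $z=\epsilon$ shows that (3) can fail for each $\epsilon>e^{-1}$.
- If $z<e^{-1/p'}$, take $q=p'$. As $p\uparrow p'$ we have $\tau\to e^{-1/p'}$, so eventually $z<\tau$, and the proof above gives $w(p)<z$. Thus the threshold in part 2 cannot be lowered.

## 5. Smoothness for Path Following

The proof of monotonicity is complete, and nothing in this section is needed for it. The predictor step of a path following algorithm does use the derivative of the path. For completeness we recover it, and with it Theorem 1 of Jawanpuria et al., by writing their implicit differentiation with difference quotients.

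**Proposition 2.** *Let $F$ be continuous on $I=[0,\infty)$ and twice differentiable on $(0,\infty)$. On $(1,\infty)$, the unique path $w$ is either identically zero, or positive and differentiable with*
$$w'(q)=\frac{-\lambda_2z^{q-1}(1+q\ln z)}{\lambda_1F''(z)+\lambda_2q(q-1)z^{q-2}},\qquad z=w(q).\tag{6}$$
*In particular, $w'$ is continuous when $F''$ is.*

**Proof.** Zero minimizes $g_p$ exactly when the right derivative of $g_p$ at zero is non-negative. For $p>1$ this derivative equals that of $h$, possibly $-\infty$, so the condition does not depend on $p$.

If it fails, put $x=w(p)>0$ and $z=w(q)>0$. Subtracting $g_q'(z)=0$ from $g_p'(x)=0$ gives
$$\big[h'(x)-h'(z)\big]+\lambda_2p\big[x^{p-1}-z^{p-1}\big]=-\lambda_2\big[pz^{p-1}-qz^{q-1}\big].$$
Let $p\to q$. The right side tends to zero, and the brackets on the left cannot have opposite signs. So the second bracket tends to zero, and $x\to z$. The left side is therefore $(x-z)(D+o(1))$, where $D>0$ is the denominator in (6). Dividing by $p-q$ gives (6). $\square$

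The path need not be linear: $\lambda_1=0$ gives $w(p)=(a_i/(\lambda_2p))^{1/(p-1)}$. The first paragraph of the proof also shows that a weight which is positive at $p'>1$ is positive at every $q>1$. For such a weight, the monotonicity in Theorem 1 is strict along the whole path.

## 6. Conclusions

The monotonicity theorem for Generalized $l_p$-KTA follows from one observation: lowering the exponent from $q$ to $p$ never moves a weight towards the peak of $t^p-t^q$. Locating that peak gives both thresholds. The loss enters only through separability and convexity, so the rule for discarding small weights is also valid for non-smooth losses and under interval constraints on the weights. We make no claim for losses that couple the weights.

## A. The Square Loss with Orthogonal Kernels

Jawanpuria et al. also consider, for $\lambda_1,\lambda_2>0$,
$$\min_{\eta\ge0}\max_\alpha\ \mathbf y^\top\alpha-\tfrac12\alpha^\top Q_\eta\alpha+\lambda_2\sum_i\eta_i^p,\qquad Q_\eta=\sum_i\eta_iK_i+\frac{\mathrm{Id}}{2\lambda_1}.$$
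Their Theorem 3 gives the same monotonicity when $K_i=\mathbf u_i\mathbf u_i^\top$ with orthonormal $\mathbf u_i$, by a second computation of the derivative of the path.

This is a special case of Theorem 1. The inner maximum of the first two terms is
$$\tfrac12\mathbf y^\top Q_\eta^{-1}\mathbf y=\text{const}+\sum_i\frac{(\mathbf u_i^\top\mathbf y)^2}{2\eta_i+1/\lambda_1}.$$
Hence the $i$-th weight minimizes (2) with the convex function $h(t)=(\mathbf u_i^\top\mathbf y)^2/(2t+1/\lambda_1)$.
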